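# Group Testing When Only the Mean Is Known: The Cost of Two, Three and Four Stages

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study zero-error group testing of $n$ subjects when the only available information is that the expected number of defectives is at most $\lambda$, where $1\le\lambda=o(n)$. With $L=\log(n/\lambda)$, the semi-adaptive method of Emad and Milenkovic solves this problem in about $L$ stages, within a factor $1.884$ of the entropy bound. We determine the order of the minimax expected number of tests for every number of stages, and the leading constant in all but two boundary regimes. With two stages the optimum is asymptotic to $\kappa\sqrt{n\lambda}$, where $\kappa\approx1.770$, and is attained by a mixture of single and double pooling. With three stages it is $\Theta(\lambda L+\sqrt{\lambda L^3})$. It is asymptotic to $\sqrt{\lambda L^3/3}/\log 2$ if $\lambda/L\to0$, and to $\lambda L/\log^22$ if $\lambda/L\to\infty$. Four stages are always order-optimal, and they attain the entropy bound if $\lambda\to\infty$. Five stages attain it for every $\lambda$.

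## I. Introduction

In group testing (GT), one identifies the defective members of a population by testing pools of subjects. A test is positive exactly when its pool contains a defective [1]. Since tests take time, they are usually arranged in a few stages, and the tests of each stage are performed in parallel.

Probabilistic GT normally assumes that the law of the defective set is known. In their work on Poisson GT, Emad and Milenkovic [2] argued that the average number of defectives $\lambda$ is often the only quantity that can realistically be estimated. They adapted an algorithm of Li [3] to find all defectives in about $\log(n/\lambda)$ stages, using about $1.884\,\lambda\log_2(n/\lambda)$ tests on average. Their analysis uses the Poisson law only through its mean. The guarantee therefore survives arbitrary correlations, including rare large outbreaks. This suggests the question considered here: *what does a guarantee based on the mean alone cost when only $s$ stages are allowed?*

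For independent defectives of known prevalence, few stages are needed. Berger and Levenshtein [4] found the order of the optimal two-stage cost. Mézard and Toninelli [5] showed that it is asymptotic to $\lambda\log(n/\lambda)/\log^22$ when the prevalence is $n^{-\theta}$ with $\theta<1/2$. A bounded number of stages attains the entropy bound; see [6] and [7, Sec. 5.2].

The closest work is that of Damaschke and Sheikh Muhammad on an unknown number $d$ of defectives. They gave a randomized three-stage method with $O(d\log(n/d))$ tests [8], and later gave methods with few stages that approach the entropy bound [9]. These guarantees allow a small constant probability of failure. Repairing a failure in the last stage can take almost $n$ tests, so they do not control the expected cost of zero-error identification. We show that the three-stage guarantee in fact cannot hold in expectation. Other related work concerns the choice of pool sizes in Dorfman's procedure, under an unknown prevalence [10] or a known exchangeable law [11].

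Write $L=\log(n/\lambda)$. Our contributions are as follows.

First, we solve the two-stage problem up to an additive error of $\lambda+O(1)$. Dorfman's bound $2\sqrt{n\lambda}$ has the optimal order, and the optimal constant is $\kappa\approx1.770$.

Second, we show that three stages cost $\Theta(\lambda L+\sqrt{\lambda L^3})$, and we find the exact constant whenever either term dominates. This is the main result. The exponent $3/2$ arises from a trade-off between first-stage tests, which must guard against underestimating $d$ at every scale, and second-stage tests, which must be numerous enough to survive an underestimate.

Third, we attain the entropy bound in four stages when $\lambda\to\infty$, and in five stages in general. Three stages never attain it.

Section II defines the model and collects the tools for the lower bounds. Sections III, IV and V treat two, three, and four or more stages, each giving a lower bound and then constructions. Section VI summarizes the results. An elementary optimization is deferred to the Appendix.

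## II. Problem setup

Calligraphic letters denote sets, $\log$ is the natural logarithm, and $\log_+=\max(\log,0)$. Throughout,
$$1\le\lambda=\lambda(n)=o(n),\qquad L=\log(n/\lambda),\qquad \xi=\log^22 .$$
Limits are taken as $n\to\infty$, with the auxiliary parameters $\eta$ and $\epsilon$ fixed. All asymptotic estimates are uniform over the defective set.

Let $\mathcal S$ be the set of $n$ subjects, $\mathcal D\subseteq\mathcal S$ the set of defectives, and $D=|\mathcal D|$. When $\mathcal D$ is fixed, we write $d$ for its size. An *$s$-stage algorithm* chooses the tests of each of at most $s$ stages from the earlier outcomes and a random seed independent of $\mathcal D$. It must output $\mathcal D$ for every $\mathcal D\subseteq\mathcal S$ and every seed. If $T$ is its total number of tests, the quantity of interest is
$$\bar m_s=\inf_{s\text{-stage algorithms}}\ \ \sup_{\text{laws with }\mathbb E[D]\le\lambda}\mathbb E[T].$$
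One stage must distinguish $2^n$ sets, so $\bar m_1=n$.

A subject is *cleared* once it has appeared in a negative test. A *$u$-sample* of a set contains each element independently with probability $1-e^{-u}$. A *test of weight $w$* is a test on a fresh $w$-sample of $\mathcal S$. It is negative with probability $e^{-dw}$.

**Lemma 1.** *Suppose that an algorithm has worst-case cost $M<\infty$ over the laws with $\mathbb E[D]\le\lambda$. Then there are $a,b\ge0$ with $a+b\lambda=M$ such that $\mathbb E[T]\le a+b\,\mathbb E[D]$ under every law. The expected number of first-stage tests is at most $a$.*

*Proof.* The function $\varphi(x)=\sup\{\mathbb E[T]:\mathbb E[D]\le x\}$ is nonnegative and nondecreasing. It is concave because laws can be mixed, and hence it is finite. Take a supporting line at $\lambda$. For the last claim, take $\mathcal D=\emptyset$. ∎

The next two lemmas are versions of standard arguments for two-stage testing [4], [5].

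**Lemma 2.** *Let $\mathcal R$ be the set of subjects not cleared before the last stage. The last stage contains at least $|\mathcal R|-D$ tests.*

*Proof.* Let $x\in\mathcal R\setminus\mathcal D$. Both $\mathcal R$ and $\mathcal R\setminus\{x\}$ are consistent with all earlier outcomes. To distinguish them, the last stage must contain a test whose intersection with $\mathcal R$ is $\{x\}$. ∎

**Lemma 3.** *Fix $t$ tests and let $\mathcal B$ be a $u$-sample of a nonempty set $\mathcal V$, possibly conditioned on an increasing event. Call $x\in\mathcal V$ covered if every test containing $x$ meets $\mathcal B$. Then*
$$P(x\text{ is covered})\ge\prod_{\mathcal Q\ni x}\bigl(1-e^{-u|\mathcal Q\cap\mathcal V|}\bigr),\tag{1}$$
*where $\mathcal Q$ ranges over the tests. The expected number of covered subjects is at least $|\mathcal V|\exp(-\xi t/(u|\mathcal V|))$.*

*Proof.* Harris's inequality [12] states that increasing events are nonnegatively correlated under a product measure. This gives (1). The standard inequality $\log y\,\log(1-y)\le\xi$ gives $1-e^{-z}\ge e^{-\xi/z}$. The second claim now follows from Jensen's inequality and $\sum_{x\in\mathcal V}\sum_{\mathcal Q\ni x}|\mathcal Q\cap\mathcal V|^{-1}\le t$. ∎

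## III. Two-stage methods

The constant $\kappa$ is defined through the following lemma, which is proved in the Appendix.

**Lemma 4.** *There is a unique $\alpha\in(0.17,0.18)$ for which the solutions $\sigma,\tau\in(0,1)$ of*
$$\sigma^2e^{-\sigma}=\tau^2e^{-\tau}(1-e^{-\tau})=\alpha\tag{2}$$
*satisfy*
$$\frac{\alpha}{\sigma}+1-e^{-\sigma}=\frac{2\alpha}{\tau}+(1-e^{-\tau})^2=:g.\tag{3}$$
*One has $1/\sigma<g/(2\alpha)<2/\tau$. For all $k\ge0$ and $z_1,\dots,z_k>0$,*
$$\alpha\sum_{j}\frac1{z_j}+\prod_{j}(1-e^{-z_j})\ge g.\tag{4}$$

We set $\kappa=g/\sqrt\alpha$. Numerically, $\alpha\approx0.178$, $\sigma\approx0.557$, $\tau\approx0.853$ and $\kappa\approx1.770$.

### A. Lower bound on the expected number of tests

**Theorem 1.** *If $\lambda\le\alpha n$, then $\bar m_2\ge\kappa\sqrt{n\lambda}-\lambda$.*

*Proof.* Put $u=\sqrt{\alpha\lambda/n}$ and $\theta=u/\alpha\le1$. Let $\mathcal D$ be a $u$-sample of $\mathcal S$ with probability $\theta$, and empty otherwise. Then $\mathbb E[D]\le\theta nu=\lambda$.

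Fix the seed. As in [5], divide the cost of each first-stage test equally among its members. Lemma 2, (1) and (4) give
$$\mathbb E[T]\ge\theta\sum_{x\in\mathcal S}\left(\alpha\sum_{\mathcal Q\ni x}\frac1{u|\mathcal Q|}+\prod_{\mathcal Q\ni x}\bigl(1-e^{-u|\mathcal Q|}\bigr)\right)-\lambda\ge\theta ng-\lambda .$$
Finally, $\theta ng=\kappa\sqrt{n\lambda}$. ∎

### B. Constructive upper bound

The matching design mixes Dorfman's pooling with double pooling [13].

**Theorem 2.** $\bar m_2\le\kappa\sqrt{n\lambda}+\lambda+O(1)$.

*Proof.* By Lemma 4, there is $\omega\in(0,1)$, numerically about $0.45$, such that $\omega/\sigma+2(1-\omega)/\tau=g/(2\alpha)$. Define
$$F(v)=\omega(1-e^{-\sigma v})+(1-\omega)(1-e^{-\tau v})^2 .$$
Equations (2) and (3) give $F'(1)=F(1)=g/2$. Thus $J(v)=vF'(v)-F(v)$ vanishes at $0$ and $1$. Moreover, $J'(v)=vF''(v)$, and $e^{2\tau v}F''(v)$ is strictly decreasing because $\sigma<2\tau$. Hence $J$ is positive on $(0,1)$ and negative on $(1,\infty)$. Since $(F(v)/v)'=J(v)/v^2$, we obtain
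$$F(v)\le gv/2\qquad(v\ge0).\tag{5}$$

Put $\mu=\sqrt{\alpha n\lambda}$ and $q=\lceil(1-\omega)\mu/\tau\rceil$. The first stage has one bank of $\lceil\omega\mu/\sigma\rceil$ tests and two banks of $q$ tests, for a total of at most $\mu g/(2\alpha)+3$. Subjects are assigned independently. With probability $\omega$, a subject joins one uniformly chosen test of the first bank. Otherwise it joins one uniformly chosen test in each of the other two banks, independently. The second stage tests every uncleared subject individually.

Fix $\mathcal D$ and a nondefective subject. If the subject uses the first bank, it remains uncleared with probability at most $1-(1-\sigma/\mu)^d$. Otherwise, with $y=(1-\omega)/q\le\tau/\mu$, the probability is
$$1-2(1-y)^d+(1-2y+y/q)^d\le\bigl(1-(1-y)^d\bigr)^2+d/q^2 .$$
For $0<z\le1<\mu$ we have $1-z/\mu\ge e^{-z/(\mu-1)}$. The expected size of the second stage is therefore at most
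$$d+nF\Bigl(\frac d{\mu-1}\Bigr)+\frac{nd}{q^2}.$$
By (5) and $n\lambda=\mu^2/\alpha$, its average under any admissible law is at most $\lambda+\mu g/(2\alpha)+O(1)$. Since $\mu g/\alpha=\kappa\sqrt{n\lambda}$, the theorem follows. ∎

## IV. Three-stage methods

### A. Lower bound on the expected number of tests

We compare a prevalence $u$ with a larger prevalence $Ku$. If the additional defectives avoid the subjects cleared by the first stage, the algorithm chooses a second stage that is too small for them. Making this unlikely requires many first-stage tests at every scale $u$. Summation over scales also underlies lower bounds for nonadaptive estimation [14] and partial detection [15]. Here we sum the expected number of cleared subjects, which loses no constant factor.

Write $P_u$ and $\mathbb E_u$ when $\mathcal D$ is a $u$-sample of $\mathcal S$. Let $N$ be the number of subjects cleared by the first stage, and put $\rho(u)=u\,\mathbb E_u[N]$.

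**Lemma 5.** *Consider a three-stage algorithm for which Lemma 1 holds with $a\le\lambda L^2$ and $b\le L^2$. Put $\beta=\xi(b+1)$ and $\gamma=1-1/L$. Then*
$$\int_0^\infty\rho(u)\,\frac{du}u\le a.\tag{6}$$
*For large $n$, all $u\ge\lambda L^4/n$ and all $1\le K\le L^2$,*
$$(K-1)\rho(u)+\frac\beta K\ge\gamma^2\Bigl(\log\frac1u-5\log L\Bigr).\tag{7}$$

*Proof.* We have $\mathbb E_u[N]\le\mathbb E\sum_{\mathcal Q}|\mathcal Q|e^{-u|\mathcal Q|}$, where the sum is over the first-stage tests. Each summand has integral at most $1$ over $u>0$, which proves (6). The same inequality gives $\rho(u)\le a$.

Fix the seed and a possible vector $y$ of first-stage outcomes. These determine $N$, the set $\mathcal V$ of the $n-N$ uncleared subjects, and the second stage, whose size we call $t$. The vector $y$ occurs exactly when two independent events occur: $\mathcal D$ avoids $\mathcal S\setminus\mathcal V$, and $\mathcal D\cap\mathcal V$ meets every positive test. The second event is increasing, so
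$$P_{Ku}(y)\ge e^{-(K-1)uN}P_u(y).$$
Under $P_{Ku}$ and given $y$, the set $\mathcal D$ is a $Ku$-sample of $\mathcal V$ conditioned on an increasing event. Apply Lemma 3 to the second stage, and average over $y$ and the seed. With $G$ denoting the event $N\le n/L$, this gives
$$\mathbb E_{Ku}|\mathcal R|\ge\gamma n\;\mathbb E_u\left[\mathbf 1_G\exp\Bigl(-(K-1)uN-\frac{\xi t}{\gamma Knu}\Bigr)\right].$$

Markov's inequality gives $P_u(G^c)\le aL/(nu)\le1/L$. Also $\mathbb E_u[t]\le a+bnu\le(b+1)nu$. Jensen's inequality, applied conditionally on $G$, now yields
$$\mathbb E_{Ku}|\mathcal R|\ge\gamma^2n\exp\Bigl(-\gamma^{-2}\bigl[(K-1)\rho(u)+\beta/K\bigr]\Bigr).$$
On the other hand, Lemmas 1 and 2 give
$$\mathbb E_{Ku}|\mathcal R|\le a+(b+1)Knu\le(b+2)Knu\le\gamma^2L^5nu$$
for large $n$. Comparing the last two displays proves (7). ∎

**Theorem 3.**
$$\bar m_3\ge(1-o(1))\max\left\{\frac{\lambda L}{\xi},\ \sqrt{\frac{\lambda L^3}{3\xi}}\right\}.$$

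*Proof.* Consider an algorithm of worst-case cost $M$. We may assume $M\le\lambda L^2$, since otherwise the bound is immediate. Lemma 5 then applies. Let $v=v(u)$ denote the right side of (7), and put $v_*=\gamma^2(L-9\log L)=(1-o(1))L$.

Taking $u=\lambda L^4/n$ and $K=1$ gives $\beta\ge v_*$. When $2\le v\le v_*$, the choice $K=2\beta/v$ lies in $[1,L^2]$. With this choice, (7) gives $K\rho(u)\ge v/2$, that is, $\rho(u)\ge v^2/(4\beta)$. Since $|du/u|\ge|dv|$, inequality (6) implies
$$a\ge\int_2^{v_*}\frac{v^2}{4\beta}\,dv=(1-o(1))\frac{L^3}{12\beta}.$$
Consequently,
$$M=a+b\lambda\ge(1-o(1))\frac{L^3}{12\beta}+\frac{\beta\lambda}\xi-\lambda .$$
The two bounds follow from $\beta\ge v_*$ and from the arithmetic–geometric mean inequality. The term $-\lambda$ is negligible compared with their maximum. ∎

### B. Constructive upper bounds

Nonadaptive estimation of $d$ by pools of many sizes goes back at least to [8]. We need a version whose probability of a large underestimate matches Lemma 5.

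Fix $0<\eta<1/2$ and define
$$\lambda_0=\frac\lambda L,\qquad\delta=d+\lambda_0,\qquad\ell(x)=\log\frac{2n}x+\eta L,\qquad I(K)=K-1-\log K .$$
For $x\in[\lambda_0,2n]$ we have $\eta L\le\ell(x)\le L_0$, where $L_0=\ell(\lambda_0)=(1+\eta+o(1))L$.

**Lemma 6.** *For any $c=c(n)>0$, there is a nonadaptive random design with at most $(1+o(1))cL_0^3/3$ expected tests that produces an estimate $X\in[\lambda_0,2n]$ with the following property. For a continuous nonincreasing function $r(x)\ge c\,\ell(x)^2$ on $[\lambda_0,2n]$, and for every $\mathcal D$,*
$$\begin{aligned}P(X\le x)&\le e^{-r(x)I(\delta/x)}&&(\lambda_0\le x\le\delta),\\ P(X\ge x)&\le e^{-r(x)I(\delta/x)}&&(\delta\le x\le2n).\end{aligned}\tag{8}$$

*Proof.* Put $A=4ne^{\eta L}$ and $\nu(dw)=c\log_+^2(Aw)\,dw/w$. Draw a Poisson process on $(0,\infty)$ with intensity $e^{-\lambda_0w}\nu(dw)$, and perform a test of weight $w$ for each of its points $w$. Splitting the integral at $z=1$ shows that the expected number of tests is
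$$c\int_0^\infty\log_+^2(Az/\lambda_0)\,e^{-z}\frac{dz}z\le c\bigl(L_0^3/3+O(L_0^2)\bigr).$$

For $x>0$, define
$$\Phi(x)=\int we^{-xw}\nu(dw)=\frac{r(x)}x,\qquad r(x)=c\int_0^\infty\log_+^2(Az/x)\,e^{-z}dz .$$
The function $r$ is continuous and nonincreasing, and $\Phi$ is a decreasing bijection of $(0,\infty)$. Since $\int_0^\infty e^{-z}\log z\,dz=-0.577\ldots>-\log2$, Jensen's inequality gives $r(x)\ge c\,\ell(x)^2$ on $[\lambda_0,2n]$.

Let $W$ be the total weight of the negative tests. Let $X$ be $\Phi^{-1}(W)$ truncated to $[\lambda_0,2n]$, where $\Phi^{-1}(0)=\infty$. The weights of the negative tests form a Poisson process with intensity $e^{-\delta w}\nu(dw)$. Hence, for every $x>0$,
$$\log\mathbb E\,e^{(\delta-x)W}=\int(e^{-xw}-e^{-\delta w})\,\nu(dw)=\int_x^\delta\frac{r(y)}y\,dy\le r(x)\log\frac\delta x .$$
The last inequality holds for both orderings of $x$ and $\delta$, because $r$ is nonincreasing. Each event in (8) implies
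$$(\delta-x)W\ge(\delta-x)\Phi(x)=r(x)(\delta/x-1).$$
Markov's inequality completes the proof. ∎

Put $r_0=c\eta^2L^2$, so that $r(x)\ge r_0$. For $y\ge1$, (8) gives $P(\delta/X\ge y)\le e^{-r_0I(y)}$ and $P(X/\delta\ge y)\le e^{-r_0I(1/y)}\le(e/y)^{r_0}$. It follows that
$$\begin{aligned}r_0\ge3&\ \Longrightarrow\ \mathbb E\bigl[(X/\delta)^2+(\delta/X)^2\bigr]=O(1),\\ r_0\to\infty&\ \Longrightarrow\ \mathbb E|X/\delta-1|=o(1).\end{aligned}\tag{9}$$

A *$(q,k)$-design* assigns each subject independently and uniformly to one of $q$ cells, tests every cell, and repeats this $k$ times independently in parallel. A given nondefective remains uncleared with probability
$$\bigl(1-(1-1/q)^d\bigr)^k .\tag{10}$$

Our algorithm is specified by $c$ and two functions $K_0(x)$ and $k(x)$.

1. Obtain $X$ from Lemma 6.
2. Perform a $(q,k(X))$-design with $q=\lceil K_0(X)X/\log2\rceil+1$.
3. Test every uncleared subject individually.

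For the analysis, put
$$K(x)=\max(1,\delta/x),\qquad Z(x)=r(x)I(K(x)),\qquad\pi(x)=\bigl(1-2^{-K(x)/K_0(x)}\bigr)^{k(x)} .$$
Since $1-1/q\ge e^{-1/(q-1)}$, the probability (10) is at most $\pi(X)$.

**Lemma 7.** *Suppose that $r_0\ge3$ and that, for all $d$ and all $x\in[\lambda_0,2n]$,*
$$Z(x)-\log\pi(x)\ge\ell(x)-\eta L/2 .\tag{11}$$
*Then the third stage has at most $d+o(\delta)$ expected tests.*

*Proof.* The function $Z$ is continuous and nonincreasing, and vanishes for $x\ge\delta$. Thus (8) gives $P(Z(X)\ge z)\le e^{-z}$ for $z>0$. Integration yields $\mathbb E\,e^{\min(Z(X),L_0)}\le1+L_0$.

From (11) and $\pi\le1$,
$$n\pi(X)\le e^{-\eta L/2}Xe^{\min(Z(X),L_0)}\le e^{-\eta L/2}\bigl(X+\delta e^{\min(Z(X),L_0)}\bigr).$$
By (9), the expectation of the right side is $O(\delta Le^{-\eta L/2})=o(\delta)$. ∎

We now choose the parameters for the two regimes of $\lambda$.

**Theorem 4.** *If $\lambda=o(L)$, then $\bar m_3\le(1+o(1))\sqrt{\lambda L^3/(3\xi)}$.*

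*Proof.* Choose
$$\beta=\sqrt{\frac{\xi L^3}{12\lambda}},\qquad c=\frac1{4\beta(1-\eta)},\qquad K_0(x)=\frac{2\beta}{\ell(x)},\qquad k(x)=\left\lceil\frac{\ell(x)}{2\log2}\right\rceil .$$
Then $cL^2$ has order $\sqrt{\lambda L}$. Hence $r_0\to\infty$ and $cL_0^2=o(L)$.

The convex function $-\log(1-2^{-y})$ lies above its tangent $(2-y)\log2$ at $y=1$. Suppressing the argument $x$, we obtain
$$-\log\pi\ge\frac\ell2\Bigl(2-\frac K{K_0}\Bigr)=\ell-\frac{K\ell^2}{4\beta}.$$
Also $I(K)\ge(1-\eta)K+\log\eta$, because the difference is $I(\eta K)\ge0$. Therefore
$$Z\ge c\,\ell^2I(K)\ge\frac{K\ell^2}{4\beta}-cL_0^2\log\frac1\eta .$$
The terms containing $K$ cancel when these two bounds are added. This proves (11) for large $n$.

The second stage has at most $(1+o(1))\beta X/\xi+O(L)$ tests. By (9) and Lemmas 6 and 7, every fixed $\mathcal D$ satisfies
$$\mathbb E[T]\le(1+o(1))\left(\frac{(1+\eta)^3}{1-\eta}\cdot\frac{L^3}{12\beta}+\frac{\beta\delta}\xi\right)+O(L).\tag{12}$$
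Under an admissible law, the average of $\delta$ is at most $(1+1/L)\lambda$. Both $L^3/(12\beta)$ and $\beta\lambda/\xi$ equal $\frac12\sqrt{\lambda L^3/(3\xi)}$. Since $\eta$ is arbitrary, the theorem follows. ∎

**Theorem 5.** *For every $\lambda$, $\bar m_3=O(\lambda L+L^2)$. If $\lambda/L\to\infty$, then $\bar m_3\le(1+o(1))\lambda L/\xi$.*

*Proof.* Choose $c=1/(\eta L\,I(1+\eta))$, $K_0(x)=1+\eta$ and $k(x)=\lceil\ell(x)/\log2\rceil$. Again $r_0\to\infty$.

If $K\le1+\eta$, then $\pi\le2^{-k}\le e^{-\ell}$. If $K>1+\eta$, then $Z\ge c\,\ell^2I(1+\eta)\ge\ell$. So (11) holds in both cases. Adding the costs of the three stages gives
$$\bar m_3\le O_\eta(L^2)+(1+\eta)^2(1+o(1))\frac{\lambda L}\xi ,$$
which proves both claims. ∎

## V. Methods with four or more stages

### A. Lower bound on the expected number of tests

For a fixed seed, the outcome sequences of an algorithm form a prefix-free code for $\mathcal D$. As in [2], the entropy of $\mathcal D$ is therefore a lower bound on $\mathbb E[T]$. Making each subject defective independently with probability $\lambda/n$ gives, for every $s$,
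$$\bar m_s\ge\lambda\log_2(n/\lambda)=\lambda L/\log2 .\tag{13}$$

### B. Constructive upper bounds

With an additional stage, the algorithm can check its estimate before relying on it. The check is inexpensive because most of its tests can be placed near one scale.

**Lemma 8.** *Given $x\in[\lambda_0,2n]$, one can use $O(L)$ nonadaptive random tests to obtain $U>0$ such that, for every $\mathcal D$,*
$$P(U<d)\le e^{-L},\qquad\mathbb E[U^2]=O(x^2+d^4/x^2).$$

*Proof.* Let $J=\lceil\log_2(2n/x)\rceil=O(L)$. At each level $j=0,\dots,J$, perform $\lceil L2^{-j}\rceil$ tests of weight $2^{-j}/x$. The total number $m$ of tests satisfies $L\le m=O(L)$. Let $W$ be the total weight of the negative tests, and set $U=\min(n,2m/W)$, with $U=n$ if $W=0$.

A test of weight $w$ contributes a factor $2-e^{-dw}\le2$ to $\mathbb E\,e^{dW}$. Hence
$$P(U<d)\le P(dW>2m)\le2^me^{-2m}\le e^{-L}.$$

Call a level good if at least half of its tests are negative. Let $j_*$ be the first good level, or $J+1$ if there is none. A good level $j$ gives $W\ge L4^{-j}/(2x)$, and $n\le2^Jx$. So $U=O(4^{j_*}x)$ in all cases.

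By Markov's inequality, level $j$ fails to be good with probability at most $2^{1-j}d/x$. The levels are independent. With $j_0=\lceil\log_2\max(1,2d/x)\rceil$, we get $P(j_*>j_0+i)\le2^{-i(i+1)/2}$ for $i\ge0$. Thus $\mathbb E[16^{j_*}]=O(16^{j_0})=O(1+d^4/x^4)$. ∎

To attain the constant in (13), we first recover most defectives and then correct the result, following Scarlett [6]. Approximate recovery at the entropy rate is known [16]. We prove the form needed here, which remains reliable when the assumed bound on $d$ is wrong.

**Lemma 9.** *Fix $0<\epsilon<1$, and let $1\le h\le n$ be an integer. There is a nonadaptive random procedure with $h\log_2(n/h)+O_\epsilon(h+L)$ tests that either rejects or returns a set $\mathcal H$ of size at most $h$. If $d\le h$, it rejects with probability at most $e^{-L}$. For every $\mathcal D$, it returns a set with $|\mathcal D\setminus\mathcal H|>\epsilon h$ with probability at most $e^{-L}$.*

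*Proof.* Put $\theta=(1-2^{-\epsilon})/2$, $t_1=\lceil h\log_2(n/h)\rceil$ and $t_2=\lceil32(h+L)/\theta\rceil$. Perform $t=t_1+t_2$ tests of weight $(\log2)/h$. Let $\mathcal H$ be a smallest set consistent with the outcomes, so that $|\mathcal H|\le d$. Return $\mathcal H$ if $|\mathcal H|\le h$ and at least $3t/8$ tests are negative. Otherwise reject.

A test is negative with probability $2^{-d/h}$. By Hoeffding's inequality, rejection when $d\le h$ and acceptance when $d>2h$ each have probability at most $e^{-t/32}\le e^{-L}$.

It remains to bound the probability of a bad output when $d\le2h$. Fix a possible bad output $\mathcal H$, and write $j=|\mathcal H\cap\mathcal D|$, $i=|\mathcal H\setminus\mathcal D|$ and $f=|\mathcal D\setminus\mathcal H|$. Then $i+j\le h$, $f\ge i$ and $f>\epsilon h$. With $y=2^{-1/h}$, a test distinguishes $\mathcal H$ from $\mathcal D$ with probability
$$y^{j+f}(1-y^i)+y^{j+i}(1-y^f).$$
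The second term is at least $\theta$. Since $y^i\ge1/2$, the whole expression is nondecreasing in $f$, so it is also at least $2y^{j+i}(1-y^i)\ge1-y^i$.

Thus $\mathcal H$ is consistent with probability at most $y^{it_1}e^{-\theta t_2}\le(h/n)^ie^{-\theta t_2}$. The union bound gives
$$4^h\sum_{i\ge0}\frac{n^i}{i!}\Bigl(\frac hn\Bigr)^ie^{-\theta t_2}=(4e)^he^{-\theta t_2}\le e^{-L}.\qquad∎$$

**Theorem 6.** *For every $\lambda$, $\bar m_4=O(\lambda L)$. If $\lambda\to\infty$, then $\bar m_4\le(1+o(1))\lambda L/\log2$.*

*Proof.* Fix $0<\epsilon<1$ and use the following stages.

1. Obtain $X$ from Lemma 6, with $\eta=1/4$ and with $c$ chosen so that $r_0=3\sqrt\lambda$.
2. Run Lemma 8 with $x=X$ and Lemma 9 with $h=\min(n,\lceil(1+\epsilon)X\rceil)$. If a set $\mathcal H$ is returned, put $V=\epsilon h$. Otherwise put $\mathcal H=\emptyset$ and $V=U$.
3. Perform a $(2\lceil V\rceil,\lceil L/\log2\rceil)$-design on $\mathcal S\setminus\mathcal H$.
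4. Test every uncleared subject individually.

Fix $\mathcal D$. The first stage has $O(\sqrt\lambda\,L)$ expected tests. Since $h\ge\lambda_0$, the second has at most $(1+o(1))hL/\log2+O_\epsilon(L)$ tests.

The third stage has $O((V+1)L)$ tests. Lemma 8 and (9) give $\mathbb E[U^2]=O(\delta^2)$. Let $p$ be the probability of rejection. The Cauchy–Schwarz inequality and Lemma 9 give
$$\mathbb E[V]\le\epsilon\,\mathbb E[h]+O(\delta\sqrt p),\qquad p\le e^{-L}+P\bigl((1+\epsilon)X<\delta\bigr).$$

Except with probability $2e^{-L}$, we have $|\mathcal D\setminus\mathcal H|\le V$. In that case, by (10), a nondefective outside $\mathcal H$ survives the third stage with probability at most $e^{-L}$. As $ne^{-L}=\lambda$, the fourth stage has at most $\mathbb E[h]+d+3\lambda$ expected tests.

By (9), $\mathbb E[h]=O(\delta+1)$. The total is therefore $O_\epsilon((d+\lambda)L)$, which proves the first claim.

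If $\lambda\to\infty$, then $r_0\to\infty$. Now (9) gives $p=o(1)$ and $\mathbb E[h]\le(1+\epsilon+o(1))\delta+1$. Hence, for large $n$ and every $\mathcal D$,
$$\mathbb E[T]\le(1+O(\epsilon))\frac{dL}{\log2}+o(\lambda L),\tag{14}$$
where the constant in $O(\epsilon)$ is absolute. Average over $\mathcal D$ and let $\epsilon\to0$. ∎

For bounded $\lambda$, the additive terms of order $L$ in this proof are not negligible. We avoid them by first trying to place the defectives in separate cells, a familiar device in multistage testing (see, e.g., [9]).

**Theorem 7.** *For every $\lambda$, $\bar m_5\le(1+o(1))\lambda L/\log2$.*

*Proof.* By Theorem 6 and passage to subsequences, we may assume that $\lambda$ is bounded. Then $L=(1+o(1))\log n$. The first stage is a $(q,1)$-design with $q=\lceil\sqrt L\rceil$. Let $Y\le d$ be the number of positive cells. If $Y=0$, stop.

If $Y>L^{1/16}$, run the four-stage algorithm designed for the mean $\lambda'=L^{1/16}$, with fresh randomness. Here $d\ge\lambda'$, so (14) bounds its expected cost by $(1+O(\epsilon))dL/\log2$.

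If $1\le Y\le L^{1/16}$, choose $t=(1+o(1))\log_2n$ with $\binom t{\lfloor t/2\rfloor}\ge n$. In each positive cell, perform $t$ tests in which the subjects have distinct incidence vectors, each with $\lfloor t/2\rfloor$ ones. This costs at most $dt$ tests. A cell produces exactly $\lfloor t/2\rfloor$ positive outcomes if and only if it contains one defective, which is then identified. Stop if this happens in every positive cell.

Otherwise, run Lemma 8 with $x=Y$, followed by the last two stages of Theorem 6 with $\mathcal H=\emptyset$ and $V=U$. This brings the number of stages to five. The conditional expected cost of this repair is $O(d^2L)$.

For $d\le L^{1/8}$, the repair requires two defectives in one cell, which has probability at most $d^2/\sqrt L$. For $d>L^{1/8}$, it requires all defectives to lie in at most $L^{1/16}$ cells, which has probability at most
$$q^{L^{1/16}}L^{-7d/16}\le L^{-d/4}$$
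for large $n$. In both cases the repair contributes $o(dL)$ expected tests.

Thus $\mathbb E[T]\le(1+O(\epsilon))dL/\log2+q$ for every $\mathcal D$. Average over $\mathcal D$ and let $\epsilon\to0$. ∎

## VI. Summary of the results and discussion

Table I collects the results. The general three-stage estimate follows from Theorems 3–5 by passing to subsequences on which $\lambda/L$ either tends to zero or is bounded away from zero.

**Table I.** The minimax expected number of tests, for $1\le\lambda=o(n)$ and $L=\log(n/\lambda)$.

| Stages | $\bar m_s$ | Assumption | Source |
|---|---|---|---|
| 1 | $n$ | none | counting |
| 2 | $\kappa\sqrt{n\lambda}+O(\lambda)$ | none | Thms. 1, 2 |
| 3 | $\Theta(\lambda L+\sqrt{\lambda L^3})$ | none | Thms. 3–5 |
| 3 | $(1+o(1))\sqrt{\lambda L^3/3}\,/\log2$ | $\lambda/L\to0$ | Thms. 3, 4 |
| 3 | $(1+o(1))\lambda L/\log^22$ | $\lambda/L\to\infty$ | Thms. 3, 5 |
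| 4 | $\Theta(\lambda L)$ | none | (13), Thm. 6 |
| 4 | $(1+o(1))\lambda L/\log2$ | $\lambda\to\infty$ | (13), Thm. 6 |
| $\ge5$ | $(1+o(1))\lambda L/\log2$ | none | (13), Thm. 7 |

The least number of stages that gives the order of the guarantee in [2] is therefore three if $\lambda=\Omega(L)$, and four if $\lambda=o(L)$. When $\lambda\to\infty$, exactly four stages are needed to attain the entropy bound.

The results also apply without any prior. Let $R$ be the least factor for which a zero-error three-stage algorithm uses at most $R(d+1)$ expected tests on every set of $d$ defectives, for all $d$. Theorem 3 and (12), with $\lambda=1$, give
$$R=(1+o(1))\frac{\log^{3/2}n}{2\sqrt3\,\log2}.$$
With four stages, the corresponding factor is $\Theta(\log n)$. Turning the three-stage guarantee of [8] into a zero-error guarantee in expectation thus costs either a factor of order $\sqrt{\log n}$ or one more stage.

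Two leading constants remain undetermined: that of $\bar m_3$ when $\lambda$ has the same order as $L$, and that of $\bar m_4$ when $\lambda$ is bounded. We have also counted only tests. In particular, the decoder of Lemma 9 uses exhaustive search.

## Appendix: Proof of Lemma 4

The functions $z^2e^{-z}$ and $z^2e^{-z}(1-e^{-z})$ increase strictly on $[0,1]$, from $0$ to values above $0.18$. Hence (2) defines increasing functions $\sigma(\alpha)$ and $\tau(\alpha)$ on $[0.17,0.18]$. Let $g_1(\alpha)$ and $g_2(\alpha)$ be the two expressions in (3). Differentiating and using (2) gives $g_1'=1/\sigma$ and $g_2'=2/\tau$. The endpoint values, to four decimals, are as follows.

| $\alpha$ | $\sigma$ | $\tau$ | $g_1$ | $g_2$ |
|---|---|---|---|---|
| 0.17 | 0.5402 | 0.8316 | 0.7321 | 0.7277 |
| 0.18 | 0.5619 | 0.8586 | 0.7502 | 0.7513 |

Throughout the interval,
$$1/\sigma<1.86<g_1/(2\alpha)<2.32<2/\tau .$$
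Thus $g_2-g_1$ is strictly increasing, and it changes sign. This proves every claim except (4).

For fixed $k$, the left side of (4) attains its minimum on $(0,\infty]^k$, since it tends to infinity when any coordinate tends to zero. Infinite coordinates may be deleted, so consider a minimizer with $k$ finite coordinates. Let $Q_j=\prod_{i\ne j}(1-e^{-z_i})$. Stationarity in $z_j$ and comparison with $z_j=\infty$ give, respectively,
$$\alpha=Q_jz_j^2e^{-z_j},\qquad\alpha/z_j\le Q_je^{-z_j}.$$
Hence $z_j\le1$. The first relation also shows that $z_j^2/(e^{z_j}-1)$ does not depend on $j$. This function is strictly increasing on $(0,1]$, because $2(1-e^{-z})>z$ there. All the $z_j$ are therefore equal.

For $k=0$, the value is $1>g$. For $k=1$ and $k=2$, the common coordinate is $\sigma$ and $\tau$, respectively, and the value is $g$.

For $k\ge3$, put $x=\sum_j1/z_j\ge3$. Since $1-e^{-z}\ge e^{-\xi/z}$, the value is at least $\alpha x+e^{-\xi x}$. This is increasing for $x\ge3$, because $\xi e^{-3\xi}<0.12<\alpha$. So the value is at least $3\alpha+e^{-3\xi}$. Finally, $3\alpha+e^{-3\xi}-g_1(\alpha)$ is increasing in $\alpha$ and exceeds $0.014$ at $\alpha=0.17$. This proves (4). ∎
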